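# Exact Low-Dimensional Dynamics of Relaxing Planar Units: A Classification for Lorentzian Heterogeneity

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine which ensembles of relaxing planar units with Lorentzian inputs have exact finite-dimensional mean-field equations. The units are analytic, rest at stable equilibria, and satisfy nondegeneracy and growth conditions. The equations must reproduce the response to small time-dependent inputs, for a non-null set of Lorentzian parameters. They exist if and only if the unit is equivalent to a complex rate equation that is holomorphic, stable and of controlled growth in a half-plane. Two real variables then suffice, and no finite-dimensional Lie algebra is needed. For clusters of quadratic integrate-and-fire neurons, the standard linear internal coupling admits no such firing-rate equations in any dimension. Within a broad analytic class, only the quadratic coupling does. We also obtain necessary conditions for units of any dimension.

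***Introduction.—*** A large population is much easier to understand when a few ordinary differential equations (ODEs) govern its mean field exactly. Ott and Antonsen found such equations for heterogeneous phase oscillators [1]. Montbrió, Pazó and Roxin found firing-rate equations (FREs) for quadratic integrate-and-fire (QIF) neurons [2]. Both derivations end by evaluating a Lorentzian average at a complex pole.

Pazó and Cestnik carried this program to planar units of complex Riccati type, and obtained FREs for clustered networks [3]. To make their model solvable, they replaced the usual linear coupling inside each cluster by a quadratic one. This raises two questions. Which other planar units are solvable? Could another ansatz, perhaps with more variables, handle the linear coupling?

For identical units, exact reductions [4–6] are explained by finite-dimensional Lie algebras [7], and Tokunaga has listed the planar systems of this kind [8]. The Lorentzian ansatz has similarly been characterized by Möbius symmetry [9]. These results do not decide whether an average over heterogeneous units obeys closed equations. For Stuart–Landau oscillators, the residue theorem closes some averages and fails for others [10]. Such a failure, however, does not exclude a different closure.

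In this Letter we answer both questions for units that relax to equilibrium, under the hypotheses stated below. We assume nothing about the form or dimension of the reduced ODEs. The decisive property turns out to be holomorphy in a half-plane. Proofs not given in the main text are in the Supplemental Material.

***Ensembles of relaxing units.—*** Consider infinitely many units

$$\dot x=X(x)+u\,Y(x),\qquad u=\eta+I(t),\qquad y=h(x). \tag{1}$$

The fields $X,Y$ and the scalar output $h$ are real analytic on an open subset of $\mathbb R^n$. The input $I$ is common to all units, while $\eta$ has the density

$$g_\zeta(\eta)=\frac{\delta/\pi}{(\eta-\eta_0)^2+\delta^2},\qquad \zeta=\eta_0+i\delta\in\mathbb H. \tag{2}$$

Here $\mathbb H$ is the upper half-plane. We write $\langle\cdot\rangle_\zeta$ for the average over $g_\zeta$, and use three hypotheses.

**(H1) Rest states.** For $\eta$ outside a finite set $B$, the unit starts at an equilibrium $x_*(\eta)$ of $X+\eta Y$ that depends analytically on $\eta$. The eigenvalues of its Jacobian $A(\eta)$ have negative real parts. On each *branch*, meaning a component of $\mathbb R\setminus B$, the linear response $dh\,(s-A)^{-1}Y$ has $n$ distinct poles for some $\eta$.

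**(H2) Nondegeneracy.** No nonempty sum of eigenvalues of $A(\eta)$, with repetitions allowed, is constant on an interval.

**(H3) Bounded response.** There are $\epsilon,M,\sigma>0$, independent of $\eta$ and $T$, such that $I\mapsto y(T)-y(0)$ extends holomorphically, with modulus at most $M$, to the complex inputs with
$$\|I\|_1=\int_0^T|I|\,dt<\epsilon(1+T)^{-\sigma}.$$

The set $B$ accommodates bistable units. Hypothesis (H2) excludes, for example, linear units, which are trivially solvable.

***Exact reductions.—*** The mean response is $R(t)=\langle y(t)-y(0)\rangle_\zeta$. A *reduced model* at $\zeta$ is any smooth system

$$\dot\xi=\Xi(\xi,I),\qquad R=H(\xi),\qquad \xi\in\mathbb R^m, \tag{3}$$

started at an equilibrium of $\Xi(\cdot,0)$, that reproduces $R$ on each finite time interval for all sufficiently small continuous inputs.

The ensemble is *reducible with $m$ variables* if such a model exists for a set of $\zeta$ that is not of measure zero. It is *reducible* if this holds for some $m$. No regularity in $\zeta$ is required.

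Global coupling is included. The substitution $I=I_{\rm ext}+JR$ adds it to both (1) and (3), and the inverse substitution removes it. Starting at rest is also a weak demand, since the model need not describe transients from arbitrary initial data.

***Classification of planar units.—***

**Theorem 1.** *Let $n=2$ and assume (H1)–(H3).*

*(a) If the ensemble is reducible, then near some rest state there is an analytic complex coordinate in which $X$ and $Y$ are holomorphic.*

*(b) Suppose also that $B$ is empty and $\det A(\eta)\to\infty$ as $|\eta|\to\infty$. The ensemble is reducible if and only if near every rest state there is an analytic complex coordinate $w$, with $w(x_*(\eta))=\eta$, in which*

$$\tau(w)\,\dot w=-w+u,\qquad y=\operatorname{Re}\Phi(w). \tag{4}$$

*Here $\tau$ and $\Phi$ are fixed functions, holomorphic on a neighborhood of $\overline{\mathbb H}$, such that $\operatorname{Re}\tau>0$ and $\operatorname{Re}(\Phi'/\tau)$ is bounded on $\overline{\mathbb H}$. In that case, for every $\zeta\in\mathbb H$,*

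$$\tau(W)\,\dot W=-W+\zeta+I(t),\qquad W(0)=\zeta,\qquad R=\operatorname{Re}[\Phi(W)-\Phi(\zeta)] \tag{5}$$

*is a reduced model.*

Under these hypotheses, either two real ODEs suffice or no finite number does. Equation (4) is a rate equation with a complex, state-dependent time constant. The Riccati unit $\dot z=z^2+i\Gamma+u$, with $\Gamma>0$ and output $\operatorname{Im}z$, is the case $\Phi=\sqrt{w+i\Gamma}$, $\tau=i\Phi'$.

The proof of necessity has the following outline. The mean response functions of all orders are harmonic in $\zeta$. Reducibility forces their holomorphic parts to form a system of finite rank, whose eigenvalues have negative real parts throughout $\mathbb H$. If its characteristic polynomial were real on the real axis, reflection and Liouville's theorem would make it constant. A nonreal polynomial singles out a complex direction in the state space of the unit, and stability forces the dynamics to preserve that direction.

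***Solvable ensembles beyond Riccati.—*** For a large family of holomorphic units, the reduction holds for inputs of any size.

**Theorem 2.** *Let $N$ be bounded and holomorphic on $\mathbb H$, with $\operatorname{Im}N\ge\Gamma>0$. Let $f(t)$ be continuous, with $\operatorname{Im}f\ge0$. Each unit*

$$\dot z=z^2+N(z)+\eta+f(t) \tag{6}$$

*has, for $f=0$, a unique equilibrium in $\mathbb H$, which is stable. Started there, it stays in $\mathbb H$ for all $t\ge0$, and $Z=\langle z\rangle_\zeta$ obeys*

$$\dot Z=Z^2+N(Z)+\eta_0+i\delta+f(t). \tag{7}$$

The forcing may be a coupling $f(Z,t)$. Constant $N$ gives the asymptotic equation of Ref. [3]. A new example is $N=i\Gamma-1/(z+i)$.

For nonconstant $N$, the Lie algebra generated by (6) contains the fields with coefficients $z^2+N$, $2z+N'$, $1$ and $N''$. Their behavior as $\operatorname{Im}z\to\infty$ shows that they are independent over $\mathbb C$. By Lie's theorem, a finite-dimensional algebra of holomorphic fields in one variable has complex dimension at most three. The algebra is therefore infinite dimensional, so these solvable ensembles lie outside the framework of Refs. [7,8].

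***Firing-rate equations for clustered neurons.—*** A cluster of QIF neurons, with internal heterogeneity $\Delta>0$ and internal coupling $\phi$, obeys [2,3]

$$\dot v=v^2-\pi^2r^2+\phi(r)+u,\qquad \dot r=2vr+\Delta/\pi. \tag{8}$$

The output is the firing rate $r>0$. We call a real coupling $\phi$ *admissible* if it extends holomorphically, with bounded $\phi''$, to within a fixed distance of $[0,\infty)$, and
$$\phi(0)=0,\qquad \limsup_{r\to\infty}\phi'(r)/r<2\pi^2 .$$
This includes $\phi=Jr+\kappa r^2$ for every $J$ and every $\kappa<\pi^2$, as well as $J\tanh r$. If clusters are bistable, we fix any choice of stable rest states with finitely many branches.

**Theorem 3.** *For admissible $\phi$, the ensemble (8) is reducible if and only if $\phi(r)=\kappa r^2$. In particular, for $\phi=Jr$ with $J\ne0$ and almost every $(\eta_0,\delta)$, there are no exact FREs of the form (3).*

*Proof.* Hypotheses (H1)–(H3) are checked in Sec. S5. Suppose the ensemble is reducible. By Theorem 1(a), $Y=\partial_v$ is locally a nonvanishing holomorphic field, so there is a holomorphic coordinate with $Yz=1$. Thus $z=v+a(r)$, with $a$ complex valued. Since $X$ is holomorphic too,

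$$v^2-\pi^2r^2+\phi(r)+a'(r)\,(2vr+\Delta/\pi)=Q\big(v+a(r)\big)$$

for a holomorphic $Q$. Differentiating twice in $v$ gives $Q''=2$. After a shift of $z$, we have $Q=z^2+\text{const}$.

The terms linear in $v$ give $a=ra'$, so $a=\alpha r$. The remaining terms give $\phi=(\pi^2+\alpha^2)r^2+\text{const}$. By analyticity this holds for all $r$, and the constant is $\phi(0)=0$.

Conversely, let $\phi=\kappa r^2$. The variable $z=v+i\sqrt{\pi^2-\kappa}\,r$ of Ref. [3] turns (8) into (6) with constant $N$. ∎

***Units of any dimension.—***

**Theorem 4.** *Assume (H1)–(H3), and let the ensemble be reducible with $m$ variables.*

*(a) One has $m\ge n$.*

*(b) If $m=n$, then $n$ is even. Near some rest state there are complex coordinates in which $X,Y$ are holomorphic and $h$ is the real part of a holomorphic function.*

*(c) For $\eta$ in some interval, $A(\eta)$ has a simple nonreal eigenvalue whose right and left eigenvectors $e,e^*$ satisfy*

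$$e^*\,D\ell(x_*)\,\bar e=0 \tag{9}$$

*for every field $\ell$ in the Lie algebra generated by $X,Y$ that vanishes at $x_*(\eta)$.*

Equation (9) is a Cauchy–Riemann condition in the plane of one oscillatory mode, and it can be tested by computing brackets. In particular, units satisfying (H1)–(H3) whose eigenvalues are always real are never reducible.

Theorem 1(a) does not extend to $n=3$. The polynomial unit

$$\dot z=\tfrac12(1+|z|^2)+ip-z^2,\qquad \dot p=\tfrac12(1-|z|^2)\operatorname{Im}z-p\operatorname{Re}z-u, \tag{10}$$

with $(z,p)\in\mathbb C\times\mathbb R$ and output $\operatorname{Re}z$, satisfies (H1)–(H3) and is reducible with four variables (Sec. S5). By Theorem 4, four is the minimum.

***Conclusions.—*** Under the hypotheses of Theorem 1(b), evaluating a holomorphic equation at the Lorentzian pole accounts for every reducible planar ensemble. The solvable class depends on arbitrary functions, so it is far larger than the Riccati family. It nevertheless meets the admissible QIF clusters only at the coupling chosen in Ref. [3].

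We have not treated self-oscillating units or attraction from general initial data. Our negative results also leave open an exceptional set of $(\eta_0,\delta)$ of measure zero. For $n\ge3$ we have necessary conditions but no full classification.

---

# Supplemental Material

## S1. Response functions and their rank

We use Volterra kernels [11] and Fliess's generating series and Lie rank [12]. The letter $c$ denotes positive constants.

### Kernels

Put $L=X+\eta Y$. We regard vector fields as differential operators, so that $e^{tL}$ is composition with the flow. The Taylor expansion of $y$ in $I$ is the Volterra series with kernels

$$K_p(t_1,\dots,t_p;\eta)=(Ye^{t_1L}\cdots Ye^{t_pL}h)(x_*),\qquad p\ge1.$$

This is the mixed derivative of the output with respect to the areas of $p$ short pulses. The time $t_j$ separates pulse $j$ from the next pulse, or from the observation. Cauchy's estimate and (H3) give

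$$|K_p|\le M\big[p\,(1+t_1+\dots+t_p)^\sigma/\epsilon\big]^p. \tag{S1}$$

The Laplace transforms

$$G_p(s;\eta)=\big(Y(s_1-L)^{-1}\cdots Y(s_p-L)^{-1}h\big)(x_*) \tag{S2}$$

are therefore holomorphic for $\operatorname{Re}s_j>0$ and bounded in $\eta$. They tend to zero uniformly in $\eta$ as any $s_j\to+\infty$.

Call a function *separable of degree at most $d$* if it equals $U(s)/\prod_jq(s_j)$, where $U,q$ are polynomials and $\deg_{s_j}U<\deg q\le d$. In lowest terms it has unique monic denominators $q_j(s_j)$, whose roots are its *poles*.

The resolvents in (S2) act on Taylor polynomials modulo constants. Hence $G_p$ is separable, with coefficients analytic in $\eta$, and its poles are nonempty sums of eigenvalues of $A$.

### Series

A *series* $S$ is a sequence of separable functions $S_p$, $p\ge1$. Its poles are those of all the $S_p$. It defines a linear functional on words in the letters $L,Y$ through the expansion

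$$S_p=\sum_{k_1,\dots,k_p\ge0}S(YL^{k_1}\cdots YL^{k_p})\,s_1^{-k_1-1}\cdots s_p^{-k_p-1}.$$

We set $S=0$ on the empty word and on words beginning with $L$. For the unit, $G(\omega)=(\omega h)(x_*)$ for every nonempty word $\omega$.

Let $\mathfrak f$ be the free complex Lie algebra on $L,Y$, and put

$$\mathfrak s(S)=\{\ell\in\mathfrak f:\ S(\ell\omega)=0\text{ for all words }\omega\},\qquad T(S)=\mathfrak f/\mathfrak s(S).$$

The *rank* of $S$ is $\dim T(S)$, which is the rank of the matrix $S(\ell\omega)$. The space $\mathfrak s(S)$ is a subalgebra containing $L$. Therefore $\mathcal A\ell=[\ell,L]$ acts on $T(S)$.

**Lemma S1.** *(a) The eigenvalues of $\mathcal A$ on $T(S)$ are poles of $S$.*

*(b) Let $S$ have finite rank and be a finite sum of series $S^i$ with disjoint sets of poles. Then $\mathfrak s(S)=\bigcap_i\mathfrak s(S^i)$ and $T(S)=\bigoplus_iT(S^i)$.*

*Proof.* The function

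$$\sum_{j\ge0}S(\ell L^j\omega)s^{-j-1}=\sum_{j\ge0}S\big((\mathcal A^j\ell)\omega\big)s^{-j-1} \tag{S3}$$

is rational, and its poles are poles of $S$. For an eigenvector with eigenvalue $\mu$ it equals $S(\ell\omega)/(s-\mu)$. This proves (a).

A sum of functions (S3) with disjoint poles vanishes only if each term does. Thus $\mathfrak s(S)=\bigcap_i\mathfrak s(S^i)$, and $T(S)$ embeds in the direct sum. It projects onto every summand. The summands have disjoint spectra, so the embedding is onto. ∎

The lemma holds over any coefficient field containing $\mathbb C$, with poles taken in its algebraic closure.

Suppose that (3) is a reduced model at $\zeta$. Apply $p$ pulses with disjoint supports and differentiate once in each amplitude. By (H3), this commutes with averaging. Shrinking the pulses shows that $\langle K_p\rangle_\zeta$ is the kernel built from $\Xi(\cdot,0)$, $\partial_I\Xi(\cdot,0)$ and $H$. Every Lie element whose field vanishes at the equilibrium of (3) belongs to $\mathfrak s(\langle G\rangle_\zeta)$. Consequently,

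$$\langle G\rangle_\zeta\ \text{is a series of rank at most }m. \tag{S4}$$

## S2. Analytic continuation of the response

Let $\mathbb M$ be the field of functions meromorphic on a neighborhood of $\mathbb H\cup(\mathbb R\setminus B)$. The word *generic* means outside a countable set. Ranks and coprimality over $\mathbb M$ agree with those at generic $\zeta$. A bar on a rational function or a series conjugates its coefficients, and real parts are taken at real $s$.

A monic $q\in\mathbb M[s]$ is *stable* if its roots have nonpositive real parts for generic $\zeta\in\mathbb H$. A *constant root* is a number $\gamma\in\mathbb C$ with $q(\gamma)=0$ in $\mathbb M$.

**Lemma S2.** *Let $q$ be stable.*

*(a) Its coefficients are holomorphic in $\mathbb H$. At every point of $\mathbb H$, each root has negative real part or is a constant root.*

*(b) If $q$ is real on every branch, its coefficients are constant.*

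*Proof.* Transform the roots $\mu_j$ into $\nu_j=1/(1-\mu_j)$, which lie in the disk $|\nu-\frac12|\le\frac12$. The elementary symmetric functions of the $\nu_j$ belong to $\mathbb M$ and are bounded on $\mathbb H$. They thus have no poles in $\mathbb H$ or on the branches.

Each local Puiseux branch of $\nu$ is constant or open. In the first case it is nonzero, and in the second it stays inside the open disk. This proves (a).

In case (b), reflect the symmetric functions across the branches. Their singularities at $B$ are removable, and Liouville's theorem applies. ∎

Define

$$\mathcal G_p(s;\zeta)=\frac1{2\pi i}\int_{\mathbb R}\Big(\frac1{\eta-\zeta}-\frac\eta{1+\eta^2}\Big)G_p(s;\eta)\,d\eta . \tag{S5}$$

It is holomorphic for $\operatorname{Re}s_j>0$ and $\zeta\in\mathbb H$, and it continues across the branches by deforming the contour. We have $\mathcal G_p+\bar{\mathcal G}_p=\langle G_p\rangle_\zeta$ in $\mathbb H$ and $\mathcal G_p+\bar{\mathcal G}_p=G_p$ on the branches. Moreover, $\mathcal G_p(s;i)$ is real.

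**Lemma S3.** *Suppose the ensemble is reducible with $m$ variables.*

*(a) $\mathcal G$ is a series over $\mathbb M$ with stable denominators, and every $\mathcal G(\omega)$ is holomorphic in $\mathbb H$.*

*(b) $\mathcal G=C+E$, where $C$ has no constant poles and $E$ has only constant poles. On the branches, $G=C+\bar C$.*

*(c) $\mathcal G_\zeta+\overline{\mathcal G_{\zeta'}}$ has rank at most $m$ for all $\zeta,\zeta'\in\mathbb H$. The rank $k$ of $C$ over $\mathbb M$ satisfies $2k\le m$.*

*Proof.* (a) Consider a smooth function $f$ on $(0,\infty)^p$ that decays in each variable. It is separable of degree at most $d$ exactly when the $d+1$ vector functions

$$\big(\partial_{s_j}^d(s_j^{\,l}f)\big)_{j=1}^p,\qquad l=0,\dots,d,$$

are linearly dependent. This amounts to the vanishing of all determinants of order $d+1$ formed from their values.

Fix $p$. By (S4), for some $d$ these determinants vanish for $f=\langle G_p\rangle_\zeta$ on a non-null set of $\zeta$. They are real analytic in $\zeta$, so they vanish on $\mathbb H$.

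The same determinants for $\mathcal G_p(\zeta)+\overline{\mathcal G_p(\zeta')}$ are holomorphic in $(\zeta,\bar\zeta')$ and vanish for $\zeta'=\zeta$. Hence they vanish identically. Taking first $\zeta=\zeta'=i$, and then $\zeta'=i$ with $\zeta$ arbitrary, shows that every $\mathcal G_p(\zeta)$ is separable of degree at most $2d$.

The determinant criterion now gives a linear dependence over $\mathbb M$. Thus $\mathcal G_p$ is separable over $\mathbb M$, the coefficients of its numerator being obtained by interpolation. Its denominators in lowest terms are stable, since it is holomorphic for $\operatorname{Re}s_j>0$. By Lemma S2(a), the denominators, and hence the numerator, have coefficients holomorphic in $\mathbb H$.

(b) Expand in partial fractions in each variable, and discard every term with a constant pole in some variable. Call the result $C_p$. On a branch, this projection commutes with conjugation, and it fixes $G_p$ by (H2). Therefore $G_p=C_p+\bar C_p$.

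The remainder $E_p$ satisfies $\bar E_p=-E_p$ on every branch. Its denominators are thus real there, and are constant by Lemma S2(b).

(c) The minors of order $m+1$ of the matrix $(\mathcal G_\zeta+\overline{\mathcal G_{\zeta'}})(\ell\omega)$ vanish on a non-null part of the diagonal $\zeta=\zeta'$, by (S4). As in (a), they vanish identically.

Since $C$ has no constant poles, its poles avoid any given countable set for generic $\zeta$. We can therefore choose generic $\zeta'$, and then generic $\zeta$, so that $C_\zeta$, $\overline{C_{\zeta'}}$ and $E_\zeta+\overline{E_{\zeta'}}$ have disjoint poles. Lemma S1(b) gives $2k\le m$. ∎

Let $P\in\mathbb M[s]$ be the characteristic polynomial of $\mathcal A$ on $T(C)$. By Lemma S1(a), it is stable and has no constant root. Hence

$$\text{all roots of }P\text{ have negative real parts at every }\zeta\in\mathbb H. \tag{S6}$$

## S3. Proof of Theorems 4 and 1(a)

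Fix a generic real $\eta$ and write

$$\mathfrak m=\mathfrak s(G),\qquad \mathfrak a=\mathfrak s(C),\qquad \mathfrak o=\mathfrak a\cap\bar{\mathfrak a}.$$

Since $G=C+\bar C$, we also have $\mathfrak o=\mathfrak a\cap\mathfrak m$.

By (H1), the covectors $dh\,A^j$ span the cotangent space and the vectors $A^jY$ span the tangent space. Hence $\mathfrak m$ consists of the Lie elements whose fields vanish at $x_*$. Evaluation at $x_*$ identifies $\mathfrak f/\mathfrak m$ with $\mathbb C^n$, and $\mathcal A$ with $A$. We obtain

$$n\le\dim\mathfrak f/\mathfrak o\le2k\le m, \tag{S7}$$

which proves Theorem 4(a).

Let $V\cong\mathfrak a/\mathfrak o$ be the image of $\mathfrak a$ in $\mathbb C^n$. For $\ell\in\mathfrak o$ and $\ell'\in\mathfrak a$, we have $[\ell',\ell]\in\mathfrak a$ and $[\ell',\ell](x_*)=D\ell(x_*)\,\ell'(x_*)$. Thus

$$D\ell(x_*)\,V\subset V\qquad\text{for }\ell\in\mathfrak o. \tag{S8}$$

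### The Cauchy–Riemann condition

Let $\chi_V$ be the characteristic polynomial of $A$ on $V$. Then $P\chi_V$ is that of $\mathcal A$ on $\mathfrak f/\mathfrak o$. Since $\mathfrak o=\bar{\mathfrak o}$,

$$P\chi_V\ \text{is real}. \tag{S9}$$

Suppose that $V=\bar V$ for uncountably many $\eta$ on every branch. Then $P$ is real on every branch, and so is constant by Lemma S2(b). It has no constant root, so $k=0$. This contradicts (S7).

Therefore $V\ne\bar V$ for uncountably many $\eta$. We can choose an interval on which the linear response has $n$ distinct poles, and an analytic nonreal eigenvalue $\beta$ with eigenvector $e$, such that

$$\bar e\in V,\qquad e\notin V$$

for uncountably many $\eta$ in that interval. At these points the left eigenvector $e^*$ vanishes on $V$.

Define $\theta(\ell)=e^*D\ell(x_*)\bar e$ on $\mathfrak m$. It vanishes on $\mathfrak o$ by (S8). Since $D[\ell,L]=A\,D\ell-D\ell\,A$ at $x_*$,

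$$\theta(\mathcal A\ell)=(\beta-\bar\beta)\,\theta(\ell).$$

If $\theta\ne0$, then $\nu=\beta-\bar\beta$ is an eigenvalue of $\mathcal A$ on $\mathfrak m/\mathfrak o$. That space is invariant under conjugation, so $\bar\nu=-\nu$ is an eigenvalue too. It also embeds in $\mathfrak f/\mathfrak a$, so $P(\nu)=P(-\nu)=0$.

If this happened for uncountably many $\eta$, both identities would continue analytically into $\mathbb H$ near the interval. By (S6), both $\nu$ and $-\nu$ would have negative real parts there, which is impossible.

Hence $\theta=0$ for uncountably many $\eta$. The space $\mathfrak m$ is spanned by Lie monomials minus combinations of the $\mathcal A^jY$, with coefficients analytic in $\eta$. Thus $\theta=0$ on the whole interval. This proves Theorem 4(c).

### Construction of complex coordinates

Assume now that $n=2$ or $m=n$. In both cases, for uncountably many $\eta$,

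$$\mathbb C^n=V\oplus\bar V,\qquad D\ell(x_*)\,V\subset V\quad\text{for all }\ell\in\mathfrak m. \tag{S10}$$

For $n=2$, this is the statement $\theta=0$ with $V=\mathbb C\bar e$. For $m=n$, equality in (S7) gives $\mathfrak o=\mathfrak m$ and $\mathfrak a+\bar{\mathfrak a}=\mathfrak f$, and (S8) applies.

Let $J_0$ be the complex structure on $\mathbb R^n$ whose $(0,1)$ space is $V$. Lift $X$ and $Y$ to the bundle of endomorphisms of the tangent space. By (S10), the lift of a field in $\mathfrak m$ vanishes at $(x_*,J_0)$. At that point the lifted algebra therefore spans an $n$-dimensional space, which projects isomorphically onto $\mathbb R^n$.

Nagano's theorem [13] states that a Lie algebra of analytic vector fields has an integral manifold through every point. The one through $(x_*,J_0)$ is locally the graph of an analytic tensor $J$ preserved by $X$ and $Y$. The algebra is transitive, so an invariant tensor that vanishes at $x_*$ vanishes nearby. In particular, $J^2=-1$.

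An analytic almost complex structure has holomorphic coordinates when its Nijenhuis tensor vanishes [14]. For $n=2$ this is automatic. For $m=n$ we use the standard criterion for homogeneous structures [14]. Put

$$\mathfrak b=\{\ell\in\mathfrak f:\ \ell^{1,0}(x_*)=0\}=\mathfrak a+\mathfrak m .$$

Since the fields preserve $J$, any $\ell,\ell'\in\mathfrak b$ satisfy $[\ell^{0,1},\ell'^{\,0,1}]^{1,0}=[\ell,\ell']^{1,0}$ at $x_*$, up to sign. When $m=n$, the space $\mathfrak b=\mathfrak a$ is a subalgebra, so this is zero. The Nijenhuis tensor thus vanishes at $x_*$, and hence nearby.

In both cases $X$ and $Y$ are holomorphic. This proves Theorem 1(a). The next lemma completes Theorem 4(b).

**Lemma S4.** *If $\mathfrak a=\mathfrak b$, then near $x_*$ the output is the real part of a holomorphic function.*

*Proof.* Choose a basis $\ell_1,\dots,\ell_k$ of $\mathfrak f$ modulo $\mathfrak b$. By the Poincaré–Birkhoff–Witt theorem, every word is a combination of ordered monomials $\ell_1^{j_1}\cdots\ell_k^{j_k}$ and products $\ell\omega$ with $\ell\in\mathfrak b$.

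The vectors $\ell_i^{1,0}(x_*)$ form a basis. Solving a triangular system, we find a formal holomorphic power series $\Phi$ with $(\omega\Phi)(x_*)=2C(\omega)$ on the ordered monomials. Both sides vanish on the products $\ell\omega$, so they agree on all words.

Since $G=C+\bar C$, every word annihilates $h-h(x_*)-\operatorname{Re}\Phi$ at $x_*$. By transitivity this formal series is zero. The analytic function $h$ is therefore pluriharmonic. ∎

## S4. Proof of Theorem 1(b)

We first assume reducibility, and treat the converse in the last subsection.

### Normal form along the real axis

Let $J$ be the structure constructed near $x_*(\eta_1)$. The field

$$\ell_\eta=\big([Y,X]-(\operatorname{tr}A(\eta))\,Y\big)/\det A(\eta)$$

equals $-A^{-1}Y=x_*'(\eta)$ at $x_*(\eta)$. Let $\Psi_\eta$ be its flow from $\eta_1$, with $\eta$ as time.

For $\eta$ near $\eta_1$ this flow preserves $J$, so the fields $\Psi_\eta^*X$ and $\Psi_\eta^*Y$ preserve $J$. By analyticity in $\eta$, they do so for all $\eta$. The germs $\Psi_{\eta*}J$ thus continue $J$ along the whole curve of rest states.

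The field $Y$ does not vanish at a rest state. Otherwise $X$ would vanish there too, and $x_*$ would be constant, contrary to (H1).

In a holomorphic coordinate, put $w=-X/Y$. At the rest state, $w=\eta$ and $w'=-\beta/Y\ne0$, where $\beta(\eta)$ is the eigenvalue on the $(1,0)$ space. So $w$ is a coordinate, and $\dot w=w'Y\,(u-w)$. This is the ODE in (4), with $\tau=-1/\beta$ holomorphic near $\mathbb R$. Also $|\beta|^2=\det A$.

It remains to continue $\tau$ to $\mathbb H$ and to determine the output.

### A shift identity

Differentiating (S2), and using $x_*'=-A^{-1}Y$, gives

$$\partial_\eta G_p=G_{p+1}(0,s_1,\dots,s_p)+\sum_{j=1}^pG_{p+1}(s_1,\dots,s_j,s_j,\dots,s_p). \tag{S11}$$

For $p\ge0$, the function $G_{p+1}(s_0,s)$ is an affine function of $s_0$ divided by $|s_0-\beta|^2$. It is bounded in $\eta$ at $s_0=1$ and $s_0=2$. Since $\operatorname{Re}\beta<0$ and $|\beta|$ is bounded below, it is uniformly bounded for $0\le s_0\le1$.

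For a fixed $\alpha\in\mathbb H$, define

$$F_\zeta=\mathcal G_{\zeta+\alpha}-\mathcal G_\zeta=\tilde C_\zeta-C_\zeta,\qquad \tilde C_\zeta=C_{\zeta+\alpha}+E_{\zeta+\alpha}-E_\zeta .$$

By Lemma S3, $F$ has rank at most $2m$, and each $F(\omega)$ is holomorphic in $\mathbb H$.

Choose a generic $\zeta$, and then a generic $\alpha$, so that the poles of $C_\zeta$ and $\tilde C_\zeta$ are disjoint. For this $\alpha$ their denominators are coprime over $\mathbb M$. Lemma S1(b) gives, over $\mathbb M$,

$$\mathfrak s(F)=\mathfrak s(C)\cap\mathfrak s(\tilde C),\qquad T(F)=T(C)\oplus T(\tilde C). \tag{S12}$$

By (S5), $F$ is the convolution of $G$ with an integrable kernel. Dominated convergence shows that no $F_p$ has a pole at zero in its first variable, and that $F$ obeys (S11). Separating the poles, we see that $C$ and $\tilde C$ also obey (S11).

Let $q$ be the monic polynomial of least degree with $q(\mathcal A)Y\in\mathfrak s(F)$. By (S3), its roots are first-variable poles of $F$. Thus $q$ is stable, and $q(0)$ has no zero in $\mathbb H$ by Lemma S2(a). Set

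$$\ell_*=\tilde q(\mathcal A)Y,\qquad \tilde q(s)=\frac{q(s)-q(0)}{s\,q(0)}.$$

The coefficients of $\ell_*$ are holomorphic in $\mathbb H$, and $\mathcal A\ell_*=-Y$ modulo $\mathfrak s(F)$.

Let $\partial$ be the derivation with $\partial L=Y$ and $\partial Y=0$ that acts as $d/d\zeta$ on coefficients. For $S=F,C,\tilde C$ and every nonempty word,

$$\frac d{d\zeta}S(\omega)=S(\partial\omega)+S(\ell_*\omega). \tag{S13}$$

For words beginning with $Y$, this is the expansion of (S11), because (S3) with $\ell=Y$ equals $S(\ell_*\omega)$ at $s=0$. For words beginning with $L$, it follows from $\mathcal A\ell_*=-Y$.

### Continuation to the half-plane

Define the connection $\nabla\ell=\partial\ell+[\ell_*,\ell]$. Differentiating $S(\ell\omega)=0$ with (S13) shows that $\nabla$ preserves $\mathfrak s(S)$ for $S=F,C,\tilde C$. It therefore acts on $T(F)$ and preserves both summands in (S12).

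This connection is regular at every $\zeta_0\in\mathbb H$. To see this, let $\mathcal O$ be the ring of elements of $\mathbb M$ that are finite at $\zeta_0$, which is a principal ideal domain. Let $\mathcal L\subset T(F)$ be the $\mathcal O$-span of the Lie monomials.

Finitely many maps $\ell\mapsto F(\ell\omega)$ embed $\mathcal L$ in a finite power of $\mathcal O$. Thus $\mathcal L$ is free, and a basis of it is a basis of $T(F)$. Since $\nabla\mathcal L\subset\mathcal L$, the equation $\nabla\ell=0$ is, in that basis, a linear ODE regular at $\zeta_0$.

The half-plane is simply connected. Hence the solutions of $\nabla\ell=0$ are single valued on $\mathbb H$, and a fundamental system of them is a holomorphic frame of $\mathcal L$ at each $\zeta_0$. Any $\nabla$-invariant subspace is spanned by such solutions, even if it is initially defined only near a real interval.

We apply this to $\mathfrak b/\mathfrak s(F)$. The inclusion $\mathfrak s(F)\subset\mathfrak a\subset\mathfrak b$ holds for uncountably many $\eta$, and hence identically. Write $\ell^{1,0}=\ell(w,\eta)\,\partial_w$, so that $\ell\in\mathfrak b$ means $\ell(\eta,\eta)=0$. The relation $\mathcal A\ell_*+Y\in\mathfrak b$ gives $\ell_*(\eta,\eta)=1$. For $\ell\in\mathfrak b$ it follows that

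$$(\nabla\ell)(\eta,\eta)=\frac d{d\eta}\,\ell(\eta,\eta)=0.$$

So $\mathfrak b/\mathfrak s(F)$ is invariant, and it continues to $\mathbb H$ without branching. The same is then true of $\beta$, which is the eigenvalue of $\mathcal A$ on $\mathfrak f/\mathfrak b$. Since $\beta$ is a root of $P$, it is holomorphic in $\mathbb H$ with negative real part. This gives the required properties of $\tau$.

### The output

By (S9), $P(s)(s-\bar\beta)$ is real on $\mathbb R$. Hence so is the stable polynomial $P(s)/(s-\beta)\in\mathbb M[s]$. It has no constant root, so it equals $1$ by Lemma S2(b).

Thus $k=1$ and $\mathfrak a=\mathfrak b$. Lemma S4 and analytic continuation give $h=\operatorname{Re}\Phi(w)$ along the whole curve of rest states. Comparing linear responses,

$$C_1=\frac{\rho}{2(s-\beta)},\qquad \rho=2C(Y)=\Phi'/\tau .$$

Both summands in (S12) are spanned by solutions of $\nabla\ell=0$. The component $\ell$ of $Y$ in $T(C)$ therefore lies in $\mathcal L$ at every $\zeta_0$. Hence $C(Y)=-F(\ell)$ has no pole. So $\rho$ and $\Phi$ extend holomorphically to $\mathbb H$.

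### Behavior at infinity

We use two classical facts. First, a holomorphic function with bounded real part on $\mathbb H$ is $O(\Lambda)$, where

$$\Lambda(\zeta)=1+\log\big(|\zeta+i|^2/\operatorname{Im}\zeta\big).$$

Second, an entire function $f$ is constant if the mean of $\log^+|f|$ on the circle of radius $r$ is $o(\log r)$.

The bounded holomorphic function $1/(1-\beta)$ tends to zero at both ends of $\mathbb R$. By Poisson's formula, $\beta\to\infty$ as $\zeta\to\infty$ in $\overline{\mathbb H}$.

Write

$$\mathcal G_1=\frac{\rho}{2(s-\beta)}+\sum_{l<d}a_l(\zeta)\frac{s^l}{q_0(s)},$$

where $q_0$ is the real constant denominator of $E_1$, of degree $d$. The $a_l$ are holomorphic on $\overline{\mathbb H}$ and imaginary on $\mathbb R$, so they extend to entire functions.

Fix $d+1$ distinct positive numbers $s_j$. On these points the functions $1$ and $s^l/q_0$ are linearly independent, and $-\beta/(s_j-\beta)\to1$. For large $\zeta$ we conclude that

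$$|a_l(\zeta)|\le c\max_j|\mathcal G_1(s_j;\zeta)|=O(\Lambda).$$

The $a_l$ are therefore imaginary constants, and $\operatorname{Re}[\rho/(s-\beta)]=\langle G_1\rangle_\zeta$. Multiply by $s$ and let $s\to\infty$. Then (S1) gives $|\operatorname{Re}\rho|\le M/\epsilon$. This completes the proof of necessity.

### Sufficiency

Assume (4), and put $\beta=-1/\tau$ and $\rho=\Phi'/\tau$. Consider the disk $|w-\zeta|\le\delta/2$. By the Schwarz–Pick lemma, $|\beta|$ varies on it by a bounded factor and is at most $c|\zeta+i|^2/\delta$. Also $|\rho|\le c\Lambda(\zeta)$ there.

Equation (5) reads $\dot W=\beta(W)(W-\zeta-I)$. Since $\operatorname{Re}\beta<0$,

$$\frac d{dt}|W-\zeta|\le|\beta(W)|\,|I| .$$

Thus $W$ stays in the disk for complex inputs with $\|I\|_1$ below a fixed small multiple of $\delta^2/|\zeta+i|^2$. For these inputs $|\Phi(W)-\Phi(\zeta)|\le c\Lambda\|I\|_1$. By Cauchy's estimate, the Volterra kernels $\mathcal K_p(t;\zeta)$ of $\Phi(W)$ obey

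$$|\mathcal K_p|\le c_p\,\Lambda(\zeta)\,\big(|\zeta+i|/\delta\big)^{2p}.$$

They are holomorphic on $\overline{\mathbb H}$ and have real part $K_p$ on $\mathbb R$. Subtract twice the integral (S5), formed with $K_p(t;\cdot)$ in place of $G_p$. The difference is imaginary on $\mathbb R$ and reflects to an entire function. Its logarithmic circle means are $O(\log\log r)$, so it is constant.

Hence $\operatorname{Re}\mathcal K_p=\langle K_p\rangle_\zeta$ for all $p$. For small inputs, both $R$ and $\operatorname{Re}[\Phi(W)-\Phi(\zeta)]$ equal their Volterra series. They therefore coincide. ∎

## S5. The examples

### Proof of Theorem 2

Replace $\eta$ by a complex $\zeta$ with $\operatorname{Im}\zeta>-\Gamma$. The equilibria in $\mathbb H$ are the fixed points of $z\mapsto i\sqrt{\zeta+N(z)}$. This map sends $\mathbb H$ into a compact subset of itself. It therefore has a unique fixed point, which is holomorphic in $\zeta$.

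At that point $2\operatorname{Re}z=-\operatorname{Im}(\zeta+N)/\operatorname{Im}z$. The Schwarz–Pick lemma gives $|N'|\le(\operatorname{Im}N-\Gamma)/\operatorname{Im}z$. Hence $\operatorname{Re}(2z+N')<0$, and the equilibrium is stable.

Since $\operatorname{Im}(N+\zeta+f)\ge0$, direct differentiation gives

$$\frac d{dt}\log\frac{1+|z|^2}{\operatorname{Im}z}\le1+|N+\zeta+f| .$$

The solution $z(t;\zeta)$ thus exists in $\mathbb H$ for all $t\ge0$ and is holomorphic in $\zeta$.

Put $z_0=i\sqrt{\zeta+i\Gamma}$ and $b=(z-z_0)/(z+z_0)$. Then

$$\dot b=2z_0b+\frac{(N-i\Gamma+f)(1-b)^2}{2z_0}.$$

Here $\operatorname{Re}z_0<0$, and $b(0)=O(|z_0|^{-2})$ for large $\zeta\in\overline{\mathbb H}$. On bounded time intervals it follows that $b=O(|z_0|^{-1})$. So $z-z_0=2z_0b/(1-b)$ is bounded on $\overline{\mathbb H}$.

Poisson's formula applies to $z-z_0$, and the residue theorem applies to $z_0$. Together they give $\langle z\rangle_\zeta=z(t;\zeta)$, which is (7). ∎

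### Hypotheses for QIF clusters

The equilibria of (8) satisfy

$$v=-\frac{\Delta}{2\pi r},\qquad \eta=\Theta(r)=\pi^2r^2-\phi(r)-\frac{\Delta^2}{4\pi^2r^2}.$$

Their Jacobian is

$$A=\begin{pmatrix}2v&-b\\ 2r&2v\end{pmatrix},\qquad b=2\pi^2r-\phi'(r).$$

We have $\operatorname{tr}A<0$ and $\det A=2r\Theta'(r)$. The analytic function $\Theta$ runs from $-\infty$ to $+\infty$, and $\Theta'>0$ for small and large $r$. It has finitely many critical points, so stable rest states with finitely many branches exist.

The linear response is $2r/[(s-2v)^2+2rb]$. It has two distinct poles whenever $b\ne0$, and $b$ is analytic and positive for large $r$. This gives (H1).

The eigenvalues are $2v\pm\sqrt{-2rb}$. Suppose that a sum with multiplicities $k_1,k_2$ equals a constant $\gamma$ on an interval. By analyticity,

$$-2rb\,(k_1-k_2)^2=\Big(\gamma+\frac{(k_1+k_2)\Delta}{\pi r}\Big)^2$$

for all $r>0$. This is impossible as $r\to0$, so (H2) holds.

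Next, $\|e^{tA}\|$ is bounded uniformly over $t\ge0$ and over all equilibria with $\det A\ge0$. There are three ranges of $r$.

- For small $r$, the negative diagonal dominates.
- For large $r$, $b$ is comparable to $r$. The form $2r\,d_v^2+b\,d_r^2$ then decreases along a linear perturbation $(d_v,d_r)$.
- In between, $A$ ranges over a compact set. Each matrix in it is strictly stable, or has the distinct eigenvalues $0$ and $\operatorname{tr}A$. In both cases the bound is locally uniform within this set.

By admissibility, the nonlinear terms are uniformly quadratic in a complex ball of fixed radius. In that ball the deviation $d=x-x_*$ obeys

$$|d(t)|\le c\|I\|_1+c\int_0^t|d|^2\,dt'.$$

Consequently $|d|\le2c\|I\|_1$ whenever $\|I\|_1<\epsilon/(1+T)$, with $\epsilon$ small. This gives (H3).

### The three-dimensional unit

Consider $\psi'''=\psi'-iu\psi$. The ratios $z_1=\psi'/\psi$ and $z_2=\psi''/\psi$ obey

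$$\dot z_1=z_2-z_1^2,\qquad \dot z_2=z_1-z_1z_2-iu. \tag{S14}$$

For real $u$, the quantity $Q=2\operatorname{Re}z_2-|z_1|^2-1$ satisfies $\dot Q=-2Q\operatorname{Re}z_1$. The restriction of (S14) to $Q=0$ is (10), with $z=z_1$ and $p=\operatorname{Im}z_2$.

The equation $a^3-a+i\zeta=0$ has an imaginary root only for real $\zeta$. For $\zeta=i\delta$, exactly one root has positive real part. For real $\zeta$, the roots are $a$, $-\bar a$ and $ib$, where $\operatorname{Re}a>0$ and $b$ is the real solution of $b^3+b=\zeta$.

Thus throughout $\overline{\mathbb H}$ there is exactly one root $a=a_1$ with positive real part, and it is holomorphic. It gives a stable equilibrium $(a,a^2)$ of (S14), with eigenvalues $a_2-a$ and $a_3-a$. For real $\zeta$ this equilibrium lies on $Q=0$.

For real $\zeta\ne0$, the number $\lambda=ib-a$ is nonreal. The linear response of $z_1$ is $-i/[(s-\lambda)(s-\lambda-\bar\lambda)]$. Its real part has the three distinct poles $\lambda$, $\bar\lambda$ and $\lambda+\bar\lambda$, which gives (H1). The real part of any sum of these poles is a negative multiple of the nonconstant analytic function $\operatorname{Re}a$, which gives (H2).

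Finally, $z_1-a$ is bounded uniformly in $\zeta\in\overline{\mathbb H}$ and $t\ge0$, for complex inputs with small $\|I\|_1$. For bounded $\zeta$ this follows from uniform stability.

For large $\zeta$, write $(\psi,\psi',\psi'')=\sum_j\psi_j\,(1,a_j,a_j^2)$. Then
$$\dot\psi_j=a_j\psi_j-\frac{iI\psi}{3a_j^2-1}.$$
The ratios $d_j=\psi_j/\psi_1$, for $j=2,3$, start at zero. While they are small they obey

$$\dot d_j=(a_j-a)\,d_j+O(|I|\,|a|^{-2}).$$

Hence $d_j=O(\|I\|_1|a|^{-2})$ and $z_1-a=O(\|I\|_1|a|^{-1})$.

This bound gives (H3), since the output extends to complex inputs as $\frac12\big(z_1[I]+\overline{z_1[\bar I]}\big)$. By Poisson's formula it also gives $\langle z_1-a\rangle_\zeta=z_1(t;\zeta)-a(\zeta)$. Equation (S14) with $u=\zeta+I$ is therefore a reduced model with four real variables. ∎
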